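# Exact almost sure uniform error of kernel derivative estimators for a class of stationary and ergodic processes with clustered values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, the almost sure maximal deviation of kernel estimators of the derivatives of a density and of the numerator of a regression function. The result holds on a compact box, uniformly over a range of bandwidths, for stationary and ergodic data with martingale regression errors. Conditional densities need not exist: the $k$-step predictive laws have only to be within a summable defect of bounded equicontinuous functions. Under a further condition on short returns, the deviation from the predictable part obeys a variational formula, which balances a local long-run variance against the number of windows attaining it. Centering at the mean is allowed under any of three short-memory conditions. The formula gives the independent-data constant when returns are rare, and different explicit constants for Metropolis chains and for chains that cluster along a hyperplane. For derivatives of the Nadaraya–Watson estimator, under short memory and smoothness assumptions, clustering does not change the constant.

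**Keywords** Kernel estimation · Function derivative · Law of the logarithm · Ergodic processes · Uniformity in bandwidth · Martingales · Metropolis algorithm

## 1 Introduction

The maximal error of the kernel estimators of Rosenblatt (1956) and Parzen (1962) is well understood for independent observations. Stute (1982) found its exact almost sure size. His law of the logarithm was extended to regression, several dimensions and derivatives by Einmahl and Mason (2000), Giné and Guillou (2002) and Deheuvels and Mason (2004). Varron and Van Keilegom (2011) gave a version that is uniform in the bandwidth.

For time series, Hansen (2008) and Wu et al. (2010) obtained upper bounds of the same order. Neumann (1998) and Liu and Wu (2010) showed that the maximal deviation behaves in law as it does for independent data, assuming quantitative dependence conditions and regular joint or conditional densities. Under other forms of weak dependence there are upper bounds without exact constants; see Ragache and Wintenberger (2006), Hang et al. (2018) and Alquier and Doukhan (2026).

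Our starting point is Theorem 1 of Bouzebda, Chaouch and Didi Biha (2022). It concerns derivatives of order $s$ in dimension $p$, for ergodic processes with smooth one-step conditional densities, and states the uniform bound $O(\{\log n/(nh^{1+|s|/p})\}^{1/2})$. Two amendments are needed.

- For $s\ne0$ the exponent must be $1+2|s|/p$, as the independent case shows.
- Their condition (C.5) sums squared norms of martingale projections. When one conditions on the whole past, orthogonality makes this sum finite for every bounded stationary sequence. It therefore does not exclude long memory, which can increase the order of the error (Liu and Wu 2010, Theorem 2.3).

Bounded conditional densities also rule out clustering, since a visit to a small window is then unlikely to be followed soon by another. Many ergodic processes behave differently. A Metropolis chain repeats its value at each rejection, which inflates the pointwise variance of a density estimator (Sköld and Roberts 2003). An autoregression with discrete innovations lingers near certain points. Other processes cluster along surfaces or fractal sets. The maximal error is then the outcome of a competition between many ordinary windows and fewer windows of larger variance.

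We determine that outcome under conditions (C.1) and (C.2) below, together with usual kernel, moment and bandwidth assumptions. If about $h^{-D}$ windows of volume $h$ have local long-run variance $v$, they contribute $\sqrt{Dv}$ to the normalized error. The exact constant is the largest such contribution. Theorem 1 proves this about the predictable part, with no rate of decay of the memory, and Theorem 2 proves it about the mean under short memory. To our knowledge this formula is new. When the conditional densities are bounded and equicontinuous and the projective condition is amended, it turns the corrected bound of Bouzebda et al. into an exact limit, uniform in the bandwidth.

The splitting into a martingale and a predictable part follows Wu and Mielniczuk (2002) and Bouzebda et al. (2022); here it is used with a growing lag. We also use Bernstein blocks and the moment argument of Khas'minskii (1959). The lower bound rests on a partition function like that of the random energy model (Derrida 1981). We control its reciprocal by a supermartingale, so that no coupling with independent data is needed.

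Section 2 defines the estimators and the constant. Section 3 gives the assumptions and main results. Section 4 treats regression derivatives, Section 5 contains examples, and Section 6 concludes. The proofs of the general results are in Section 7.

## 2 Problem formulation and estimation

Let $\vartheta$ be an invertible, measure-preserving, ergodic map of a probability space. Let $(X_i,Y_i)=(X_0,Y_0)\circ\vartheta^i$ take values in $\mathbb R^p\times\mathbb R^q$ and be adapted to a filtration $\mathcal G_i=\vartheta^{-i}\mathcal G_0$. We write $\mathbb E_i,\mathbb P_i$ for conditioning on $\mathcal G_i$, always using regular versions. Put $\mathcal S_{i-1}=\mathcal G_{i-1}\vee\sigma(X_i)$ and $\mathcal P_0=\mathbb E_0-\mathbb E_{-1}$.

The space $\mathbb R^p$ carries the maximum norm. Fix nondegenerate compact boxes $I$ and $J$, with $I$ in the interior of $J$. Let $f$ be the density of $X_0$ on $J$. For a measurable real function $\psi$, set $m(x)=\mathbb E[\psi(Y_0)\mid X_0=x]$ and $r(\psi;x)=m(x)f(x)$.

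### 2.1 Kernel-type estimation

Given a kernel $K$ and $h\in(0,1)$, let
$$r_n(\psi;x,h)=\frac1{nh}\sum_{i=1}^n\psi(Y_i)K\Big(\frac{x-X_i}{h^{1/p}}\Big).$$
The choice $\psi\equiv1$ gives the density estimator. Fix a multi-index $s$ and put $L=D^sK$. Then
$$D^sr_n(\psi;x,h)=\frac1{nh^{1+|s|/p}}\sum_{i=1}^n\varphi_i,\qquad \varphi_i=\varphi_i(x,h)=\psi(Y_i)L\Big(\frac{x-X_i}{h^{1/p}}\Big).$$
Errors will be measured in units of
$$\rho_{n,h}=\Big(\frac{2\log(1/h)}{nh^{1+2|s|/p}}\Big)^{1/2}.$$

### 2.2 The local variance and the constant

Define the local long-run variance, and the number of windows in which it is at least $v$, by
$$v_h(x)=\frac1h\sum_{|j|\le\log(1/h)}\mathbb E[\varphi_0\varphi_j],\qquad \mathcal N_h(v)=\frac{\operatorname{Leb}\{x\in I:v_h(x)\ge v\}}h .$$
The constant in our limit law is $\Lambda(h)\ge0$, where
$$\Lambda(h)^2=\sup_{v>0}\ \frac{v\,\log_+\mathcal N_h(v)}{\log(1/h)}. \tag{1}$$

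## 3 Assumptions and asymptotic properties

Let $\mathcal U$ be the class of functions on $\mathbb R^p$ that, for some $b>0$, vanish outside a cube of side $b$ contained in $J$ and are $1/b$-Lipschitz. Put $e_i=\{\psi(Y_i)-m(X_i)\}\mathbf 1\{X_i\in J\}$.

**(K.1)** $K$ is compactly supported and $|s|$ times continuously differentiable, $\int K=1$, and $L$ is Hölder of order $\gamma\in(0,1]$.

**(C.1)** The density $f$ is continuous on $J$. There are a compact set $\mathcal K\subset C(J)$ of nonnegative functions, $\mathcal G_0$-measurable random elements $f_k$ of $\mathcal K$, and a nonincreasing summable sequence $(\alpha_k)_{k\ge1}$ such that, almost surely,
$$\Big|\mathbb E_0u(X_k)-\int uf_k\Big|\le\alpha_k\qquad(u\in\mathcal U,\ k\ge1). \tag{2}$$

**(C.2)** There is a function $g(h)=o(1/h)$ such that, for all $j\ge1$ and $\varepsilon,\delta>0$, as $h\to0$,
$$\sup_{k\ge g(h)}\int_I\mathbb P\Big\{\big|f(x)\mathbb E_0[\varphi_k\varphi_{k+j}]-f_k(x)\mathbb E[\varphi_0\varphi_j]\big|>\varepsilon h\Big\}dx=O(h^{1-\delta}).$$

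**(R.1)** On $\{X_0\in J\}$ we have $\mathbb E[e_0\mid\mathcal S_{-1}]=0$ and $\mathbb E[e_0^2\mid\mathcal S_{-1}]=\varsigma^2(X_0)$, with $m$ and $\varsigma$ continuous on $J$. Either $\mathbb E[|e_0|^\mu\mid\mathcal S_{-1}]$ is bounded for some $\mu>2$, or $e_0$ is bounded and we set $\mu=\infty$.

**(H)** The bandwidth ranges over $\mathcal H_n=[h_n',h_n'']\subset(0,1)$, where
$$n^{1-2/\mu}h_n'/\log n\to\infty,\qquad \log(1/h_n'')/\log\log n\to\infty .$$

To center at the mean we need **one** of the following conditions.

**(M.1)** For some fixed $\nu$ we have $\alpha_\nu=0$, $\mathbb E[f_\nu\mid\bigcap_i\mathcal G_i]=f$, and $\sum_{k\ge\nu}\{\mathbb E\int_J(\mathcal P_0f_k)^2\}^{1/2}<\infty$.

**(M.2)** $L$ and $m$ are Lipschitz, and (C.1) holds with $f_k=f$.

**(M.3)** $L$ and $m$ are Lipschitz, and $\mathbb E\sup_{u\in\mathcal U}|\mathbb E_0u(X_k)-\mathbb Eu(X_0)|=O(\exp(-k^c))$ for some $c>0$.

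### 3.1 Comments on the conditions

If the one-step conditional densities are uniformly bounded and equicontinuous on $J$, then (C.1) holds with $\alpha_k=0$, however long the memory. Positive defects $\alpha_k$ allow every predictive law to be discrete. For $p=1$, the members of $\mathcal U$ have total variation at most one, so it suffices to bound a distance between distribution functions. Thus (M.2) is a weak dependence condition of the type introduced by Dedecker and Prieur (2005).

Condition (M.1) is Hannan's projective condition in $L^2(J)$, and involves no derivative of a conditional density. The decay in (M.3) holds under geometric absolute regularity. Condition (R.1) is the martingale structure used by Bouzebda et al., with only one moment above the second. For bounded responses, (H) consists of the classical conditions of the independent case.

Condition (C.2) says that, outside a few windows, the distant past affects short returns only through the chance of a first visit. The returns themselves may be frequent.

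**Proposition 1.** *Assume (K.1), (C.1) and (R.1). Each of the following implies (C.2).*

*(a) Rare returns: for every $j\ge1$ and $\delta>0$, as $b\to0$,*
$$\mathbb P(X_0\in J,\ X_j\in J,\ |X_j-X_0|\le b)=O(b^{p-\delta}). \tag{3}$$

*(b) Markov structure: (2) holds for all Borel $u$ with $|u|\le\mathbf 1_J$, and for every $j\ge1$ the conditional law of $(Y_0,X_j,Y_j)$ given $\mathcal S_{-1}$ depends on $X_0$ only.*

*(c) Uniform mixing: $\psi(Y_0)$ is bounded, the filtration is the natural one, the process is $\phi$-mixing with $\sum\phi(k)<\infty$, and we take $f_k=f$ and $\alpha_k=2\phi(k)$.*

Condition (3) is automatic when all the $\alpha_k$ vanish.

### 3.2 Exact almost sure uniform rates

An *admissible lag* is a function $\nu(h)\in\{1,2,\dots\}$ that is constant on each interval $(2^{-j-1},2^{-j}]$ and satisfies $h\nu(h)\to0$ and $\alpha_{\nu(h)}=o(h)$. One exists because $k\alpha_k\to0$. If all the $\alpha_k$ vanish, $\nu\equiv1$ is admissible. The predictable part of the estimator is
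$$\widetilde D^sr_n(\psi;x,h)=\frac1{nh^{1+|s|/p}}\sum_{i=1}^n\mathbb E_{i-\nu(h)}\varphi_i .$$

**Theorem 1.** *Assume (K.1), (C.1), (C.2), (R.1) and (H). For every admissible lag and each choice of sign, almost surely,*
$$\sup_{h\in\mathcal H_n}\Big|\rho_{n,h}^{-1}\sup_{x\in I}\pm\big\{D^sr_n(\psi;x,h)-\widetilde D^sr_n(\psi;x,h)\big\}-\Lambda(h)\Big|\longrightarrow0. \tag{4}$$

**Theorem 2.** *Assume (K.1), (C.1), (R.1), (H) and one of (M.1)–(M.3).*

*(i) Almost surely, $\sup_{h\in\mathcal H_n}\rho_{n,h}^{-1}\sup_{x\in I}|D^sr_n-\mathbb ED^sr_n|=O(1)$.*

*(ii) If (C.2) also holds, then almost surely*
$$\sup_{h\in\mathcal H_n}\Big|\rho_{n,h}^{-1}\sup_{x\in I}\big|D^sr_n(\psi;x,h)-\mathbb ED^sr_n(\psi;x,h)\big|-\Lambda(h)\Big|\longrightarrow0. \tag{5}$$

**Corollary 1.** *Assume (K.1), (C.1), (R.1) and (3). Put $\sigma^2(x)=\{m^2(x)+\varsigma^2(x)\}f(x)\int L^2$. Then $\Lambda(h)\to\sup_I\sigma$ as $h\to0$, which is the constant for independent data.*

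Example 4 below shows that, for $p=1$, the exponent in (3) cannot be lowered in this corollary.

**Remark 1.** By uniformity, $h$ may be any data-driven element of $\mathcal H_n$. The bias is the same as for independent data. It is $O(h^{k/p})$ if $K$ has order $k$ and $r(\psi;\cdot)\in C^{|s|+k}(J)$. In that case (5) also holds about $D^sr(\psi;x)$, provided that $h^{k/p}=o(\rho_{n,h})$ uniformly on $\mathcal H_n$.

## 4 Application to the regression derivatives

Let $m_n(x,h)=r_n(\psi;x,h)/r_n(1;x,h)$ and $\bar m(x,h)=\mathbb Er_n(\psi;x,h)/\mathbb Er_n(1;x,h)$. The next result needs neither (C.2) nor (3).

**Theorem 3.** *Assume (K.1), (C.1), (R.1), (H) and one of (M.1)–(M.3). Suppose that $m$ and the derivatives of $K$ of order at most $|s|$ are Lipschitz, that $f,m\in C^{|s|}(J)$, that $f>0$ on $I$, and that $\sup_{h\in\mathcal H_n}\rho_{n,h}\to0$. Then almost surely*
$$\sup_{h\in\mathcal H_n}\Big|\rho_{n,h}^{-1}\sup_{x\in I}|D^s(m_n-\bar m)(x,h)|-\|L\|_2\sup_{x\in I}\frac{\varsigma(x)}{\sqrt{f(x)}}\Big|\longrightarrow0 .$$

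## 5 Examples

In this section $\psi\equiv1$, (K.1) holds with $\gamma=1$, and (H) holds with $\mu=\infty$.

### 5.1 Discrete innovations

**Example 1.** Let $X_i=2^{-1/2}X_{i-1}+\epsilon_i$, with independent symmetric signs $\epsilon_i$. Every predictive law is discrete. The stationary law is a convolution of two uniform laws, so $f$ is continuous.

Replacing $X_0$ by an independent copy moves $X_k$ by $O(2^{-k/2})$. The conditional and unconditional distribution functions therefore differ by $O(2^{-k/2})$, which gives (C.1) and (M.2). Also, $X_j-X_0$ is a nonzero multiple of $X_0$ plus an independent variable, so (3) holds. Hence (5) holds with the independent-data constant.

### 5.2 Metropolis chains

**Example 2.** Let $f$ be positive and continuous on $\mathbb R^p$. Consider the stationary random walk Metropolis chain with a positive, symmetric, bounded, uniformly continuous increment density $\chi$. Put
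$$t(z,y)=\chi(y-z)\min\{1,f(y)/f(z)\},\qquad a(z)=\int t(z,y)\,dy .$$
The acceptance probability $a$ is positive and continuous. Splitting at the last acceptance gives
$$P^k(x,dy)=(1-a(x))^k\delta_x(dy)+\sum_{j<k}(1-a(y))^j\int P^{k-1-j}(x,dz)\,t(z,y)\,dy .$$
The functions $t(z,\cdot)$ are bounded and equicontinuous on $J$, because the minimum above is 1-Lipschitz in $\log f(y)$. Thus (C.1) and Proposition 1(b) apply, with $\alpha_k=(1-\min_Ja)^k$.

The same formula gives $\mathbb E[\varphi_0\varphi_j]=\mathbb E[\varphi_0^2(1-a(X_0))^j]+O(h^2)$. Summing over $j$,
$$\Lambda(h)^2\longrightarrow\|L\|_2^2\,\sup_{x\in I}f(x)\Big(\frac2{a(x)}-1\Big).$$
The pointwise factor $2/a-1$ is due to Sköld and Roberts (2003). The uniform law (4) holds with no mixing rate, and (5) holds if the chain is geometrically absolutely regular.

### 5.3 Clustering on thin sets

Let a map $R$ preserve the density $f$, and let $\theta\in(0,1)$. With probability $\theta$ set $X_{i+1}=RX_i$; otherwise draw $X_{i+1}$ afresh from $f$. If $f$ is continuous on $J$, then (M.2) and Proposition 1(b) apply with $\alpha_k=2\theta^k$. Writing $w=L((x-\cdot)/h^{1/p})$, we have
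$$\mathbb E[\varphi_0\varphi_j]=\theta^j\,\mathbb E[w(X_0)w(R^jX_0)]+O(h^2). \tag{6}$$

**Example 3.** Let $R$ change the sign of the first coordinate. Let $f$ be a positive constant on $I=[-1,1]^p$, so that $\sigma$ is constant there. Put
$$\varrho(z)=\|L\|_2^{-2}\int L(u)L\big(Ru+(z,0,\dots,0)\big)\,du,\qquad\varrho^*=\max_z\varrho(z).$$
By (6), uniformly on $I$,
$$v_h(x)=\frac{\sigma^2}{1-\theta^2}\big\{1+\theta^2+2\theta\varrho(2x_1/h^{1/p})\big\}+o(1).$$
Since $\varrho$ is continuous with compact support, the term involving $\varrho$ affects about $h^{-(1-1/p)}$ windows. Therefore
$$\Lambda(h)^2\longrightarrow\frac{\sigma^2}{1-\theta^2}\max\Big\{1+\theta^2,\ \Big(1-\frac1p\Big)(1+\theta^2+2\theta\varrho^*)\Big\}.$$

Suppose that $K$ is even in its first coordinate. If $s_1$ is even, then $\varrho^*=1$. If $s_1$ is odd, then $\varrho^*<1$, because a nonzero compactly supported function cannot be the negative of one of its translates. For $p=3$, even $s_1$ and $\theta>2-\sqrt3$, the second entry is the larger. The limit of $\Lambda(h)^2$ then lies strictly between the pointwise asymptotic variances off and on the hyperplane.

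**Example 4.** Let $p=1$, let $f$ be uniform on $[-2,2)$, and take $I=[-1,1]$ and $J=[-3/2,3/2]$. Fix $D\in(0,1)$ and a self-similar Cantor set $F\subset[0,1/2]$ whose $b$-neighbourhood has measure of order $b^{1-D}$. Partition $[-2,2)\setminus F$ into the maximal dyadic intervals $U$ with $|U|\le\eta\operatorname{dist}(U,F)$. Let $R$ rotate each $U$ by the same irrational fraction of its length.

Then $|R^jy-y|\ge c_{j,\eta}\operatorname{dist}(y,F)$, so the probability in (3) is $O(b^{1-D})$. If $x$ is within $h$ of $F$, then $|w\circ R^j-w|\le C\eta$ for all $j$. For small $\eta$, (6) thus gives $v_h(x)\ge\sigma^2/(1-\theta)-o(1)$ at such points. Consequently
$$\liminf_{h\to0}\Lambda(h)^2\ge D\sigma^2/(1-\theta).$$
However small $D$ is, this is an arbitrarily large multiple of $\sigma^2$ when $\theta$ is close to one.

## 6 Concluding remarks

Under the stated conditions, dependence enters the maximal deviation from the predictable part only through the distribution of $v_h$ over $I$. Clustering near finitely many points has no first-order effect, whereas clustering along a set of positive dimension can determine the constant. Our results are of first order and do not give a Gumbel limit. We do not claim that (C.2) is necessary. Estimating $\Lambda(h)$ from the sample is a natural next question.

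## 7 Mathematical developments

We assume (K.1), (C.1) and (R.1) throughout. The letters $C,c$ denote positive constants that may change from line to line.

### 7.1 Cells, truncation and blocks

A *cell* is a pair $(N,H)$ of integer powers of two such that $\mathcal H_n$ meets $(H/2,H]$ for some $n\in(N/2,N]$. In a cell, put
$$\ell=\log(1/H),\qquad a_N=(NH\ell)^{1/2},\qquad\kappa=N^{1/\mu},\qquad\nu=\nu(H).$$
Limits are taken as $N\to\infty$, uniformly over cells. By (H),
$$\ell/\log\log N\to\infty,\qquad\ell\le\log N,\qquad\kappa^2\ell=o(NH). \tag{7}$$
A property holds *eventually* if, almost surely, it holds in all cells with $N$ large. The sum of $H^c$ over cells is finite for every $c>0$. By the Borel–Cantelli lemma, a property that fails with probability $O(H^c)$ therefore holds eventually.

If $\mu=\infty$, put $\hat e_i=e_i$. Otherwise put
$$\hat e_i=e_i\mathbf 1\{|e_i|\le\kappa\}-\mathbb E[e_i\mathbf 1\{|e_i|\le\kappa\}\mid\mathcal S_{i-1}].$$
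Then $\mathbb E[(e_i-\hat e_i)^2\mid\mathcal S_{i-1}]\le C\kappa^{2-\mu}=o(1)$. Since $\mathbb E|e_0|^\mu<\infty$, eventually $\max_{i\le N}|e_i|\le\kappa$, and then
$$\sum_{i\le N}|e_i-\hat e_i|\le CN\kappa^{1-\mu}=C\kappa=o(a_N). \tag{8}$$

Fix a large constant $C_0$. A *test function* is a Borel function $w$ with $|w|\le C_0$ that vanishes outside a cube $Q$ centered in $I$, of side at most $C_0H^{1/p}$. Put $\zeta_i(w)=w(X_i)\{m(X_i)+\hat e_i\}$, so that $|\zeta_i|\le C\kappa$.

Apply (2) to a nonnegative member of $\mathcal U$ that equals $1/3$ on $Q$ and vanishes outside the concentric cube $3Q$. With (R.1), this gives, for $j\ge1$ and $r=1,2$,
$$\mathbb E_i|\zeta_{i+j}(w)|^r\le C\,\mathbb E_i|w(X_{i+j})|^r\le C\,\mathbb P_i(X_{i+j}\in Q)\le C(H+\alpha_j). \tag{9}$$
The same holds without truncation. The last bound is $O(H)$ when $j\ge\nu$.

For $z=(x,h)\in\mathcal Z=I\times[H/2,H]$, let $w_z=L((x-\cdot)/h^{1/p})$, and let $d(z,z')=|x-x'|/H^{1/p}+|h-h'|/H$. This family is *regular*, meaning that:

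- the $w_z$ are uniformly bounded;
- $w_z$ vanishes outside a cube $Q_x$ of side $CH^{1/p}$ centered at $x$;
- $\|w_z-w_{z'}\|_\infty\le Cd(z,z')^\gamma$.

By (9), $|\mathbb E[\varphi_0\varphi_j]|\le CH(H+\alpha_j)$ for $j\ge1$. This bound and bilinearity yield, for $d(z,z')\le1$,
$$|v_h(x)|\le C,\qquad|v_h(x)-v_{h'}(x')|\le Cd(z,z')^\gamma+o(1). \tag{10}$$

Choose an integer $g\ge\nu$ with $gH\to0$. When (C.2) is assumed, also require $g\ge g(h)$ for all $h\in[H/2,H]$. Put $B=\lceil(g/H)^{1/2}\rceil$ and $T=\lceil N/B\rceil$. Then $g/B\to0$, $BH\to0$ and $TB\le2N$.

Block $t$ is the set of integers in $((t-1)B,tB]$. Its first $g$ indices form its *gap*, and the others form its *body* $\mathcal I_t$. With $\mathcal F_t=\mathcal G_{tB}$, define
$$d_t(w)=\sum_{i\in\mathcal I_t}\big\{\zeta_i(w)-\mathbb E[\zeta_i(w)\mid\mathcal F_{t-1}]\big\},\qquad M_t(w)=\sum_{k\le t}d_k(w),$$
$$V_t(w)=\sum_{k\le t}\mathbb E[d_k(w)^2\mid\mathcal F_{k-1}],\qquad\Phi_t(\lambda,w)=\sum_{k\le t}\log\mathbb E[e^{\lambda d_k(w)}\mid\mathcal F_{k-1}].$$

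### 7.2 Four lemmas

**Lemma 1.** *Let $w$ be a test function and $\mathcal I$ a set of at most $B$ consecutive integers. Let $k\le\min\mathcal I-\nu$ and $A=\sum_{i\in\mathcal I}|\zeta_i(w)|$. For every integer $r\ge2$,*
$$\mathbb E_kA^r\le r!\,(C\kappa)^{r-2}\,C\sum_{i\in\mathcal I}\mathbb P_k(X_i\in Q)\le r!\,(C\kappa)^{r-2}\,C|\mathcal I|H .$$

*Proof.* We have $A^r\le r!\sum_{i_1\le\dots\le i_r}|\zeta_{i_1}\cdots\zeta_{i_r}|$. By (9), for $i\in\mathcal I$,
$$\mathbb E_i\sum_{j\in\mathcal I,\,j\ge i}|\zeta_j|\le|\zeta_i|+C\Big(BH+\sum_j\alpha_j\Big)\le|\zeta_i|+C\le C\kappa .$$
Sum out $i_r,\dots,i_3$ in turn using the last bound, and $i_2$ using the preceding one. What remains is $\sum_i\mathbb E_k(\zeta_i^2+C|\zeta_i|)$, to which (9) applies. ∎

Centering changes the $r$th moment by a factor of at most $2^r$. Expanding the exponential therefore gives, for $|\lambda|\le c/\kappa$ and $t\le T$,
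$$V_t(w)\le CNH,\qquad\Phi_t(\lambda,w)=\tfrac12\lambda^2V_t(w)+O(|\lambda|^3\kappa NH). \tag{11}$$
By (7), the remainder is $o(\ell)$ when $\lambda^2=O(\ell/(NH))$. Since $\exp(\lambda M_t-\Phi_t)$ is a martingale of mean one,
$$\mathbb P\Big\{\max_{t\le T}\big(\lambda M_t(w)-\Phi_t(\lambda,w)\big)>y\Big\}\le e^{-y}. \tag{12}$$
Optimizing over $\lambda$ gives
$$\mathbb P\Big\{\max_{t\le T}|M_t(w)|>C\big(\sqrt{NHy}+\kappa y\big)\Big\}\le2e^{-y}. \tag{13}$$
The moment bounds are deterministic. Hence (13) also holds, conditionally on $\mathcal F_\tau$, for the increments after a stopping time $\tau$.

Now put $S_n(w)=\sum_{i\le n}\{\psi(Y_i)w(X_i)-\mathbb E_{i-\nu}[\psi(Y_i)w(X_i)]\}$.

**Lemma 2.** *For any regular family $(w_z)$, almost surely,*
$$\sup_{n\le N,\,z}|S_n(w_z)-M_{\lfloor n/B\rfloor}(w_z)|=o(a_N),\qquad\sup_{t\le T,\,z}|M_t(w_z)|=O(a_N).$$
*For every $\varepsilon>0$ there is a nonrandom $\delta>0$ such that, eventually, $|M_t(w_z)-M_t(w_{z'})|\le\varepsilon a_N$ whenever $t\le T$ and $d(z,z')\le\delta$.*

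*Proof.* By (8) and (R.1), we may replace $S_n(w)$ by $\sum_{i\le n}(\zeta_i-\mathbb E_{i-\nu}\zeta_i)$.

*Complete blocks.* For $i$ in block $t$, let $k(i)=(t-1)B$ if $i$ is in the body and $k(i)=(t-1)B-g$ if $i$ is in the gap. Then $(t-2)B\le k(i)\le i-\nu$. The remainder $R_t(w)=S_{tB}(w)-M_t(w)$ equals
$$\sum_{i\le tB,\ i\text{ in a gap}}(\zeta_i-\mathbb E_{k(i)}\zeta_i)+\sum_{i\le tB}(\mathbb E_{k(i)}\zeta_i-\mathbb E_{i-\nu}\zeta_i).$$
The first sum is a martingale for $(\mathcal G_{tB-g})_t$. By Lemma 1 it satisfies (13) with $NHg/B$ in place of $NH$.

In the second sum, the contribution of block $t$ is $\mathcal F_t$-measurable, is bounded by $CBH$, and has mean zero given $\mathcal F_{t-2}$. Apply Azuma's inequality to the even and odd blocks separately. Altogether,
$$\mathbb P\Big\{\max_{t\le T}|R_t(w)|>C\big(\sqrt{(g/B+BH)NHy}+\kappa y\big)\Big\}\le6e^{-y}. \tag{14}$$

*Chaining.* For $r\ge0$, take a $2^{-r}$-net $\mathcal Z_r$ of $\mathcal Z$ formed by a grid with $O(2^{(p+1)r}/H)$ points. A *link of level $r$* is a function $w_z-w_{z'}$ with $z,z'\in\mathcal Z_r\cup\mathcal Z_{r+1}$ and $d(z,z')\le3\cdot2^{-r}$. At level zero we also count the functions $w_z$, $z\in\mathcal Z_0$, as links. There are $O(2^{(p+1)r}/H)$ links of level $r$, and each is $C2^{-\gamma r}$ times a test function.

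Apply (13) and (14) to each link with $y=2\ell+(p+2)r$. The total failure probability is $O(H)$. Since $\kappa\ell=o(a_N)$, eventually every link of level $r$ satisfies
$$\max_t|M_t|\le C(1+r)2^{-\gamma r}a_N,\qquad\max_t|R_t|\le o(1)(1+r)2^{-\gamma r}a_N .$$
Both functionals are linear and continuous for the supremum norm. Summing over all levels gives $\sup|M_t|=O(a_N)$ and $\sup|R_t|=o(a_N)$. Summing over $r\ge r_0$ gives the last assertion, with $\delta=2^{-r_0}$.

*The incomplete block.* Choose $O(1/H)$ cubes $Q$ of side $CH^{1/p}$ such that each $Q_x$ lies in one of them. An incomplete block contributes at most $C(A+BH)$, where $A$ is the sum of $|\zeta_i(\mathbf 1_Q)|$ over the whole block. For $\lambda=c/\kappa$, Lemma 1 gives $\mathbb E(e^{\lambda A}-1-\lambda A)\le CBH/\kappa^2$.

Put $\omega=NH/\kappa^2$. For large $N$, the probability that one of these sums exceeds $\varepsilon a_N$ is at most $CH^{-1}\omega\exp(-c\varepsilon\sqrt{\omega\ell})$. This is $O(H)$, because $\omega/\ell\to\infty$. ∎

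We now return to the kernel family $w_z$. The next lemma identifies the conditional variance. The windows where this identification fails are random, so they are removed by stopping.

**Lemma 3.** *Assume (C.2), and let $\varepsilon>0$. There are $(\mathcal F_t)$-stopping times $\tau(z)\le T$ such that, eventually,*
$$|V_t(w_z)-tBh\,v_h(x)|\le\varepsilon NH\qquad\text{for all }z=(x,h)\in\mathcal Z\text{ and }t\le\tau(z).$$
*Moreover, $\int_I\mathbb P\{\tau(x,h)<T\}\,dx=O(H^{1-\delta})$ for every $\delta>0$, uniformly in $h\in[H/2,H]$.*

*Proof.* For $i\in\mathcal I_k$, let $\mathbb E_i^*$ denote conditioning on $\mathcal F_{k-1}$, and let $f_i^*=f_{i-(k-1)B}\circ\vartheta^{(k-1)B}$. Let $\sum^t$ denote summation over $i\in\mathcal I_1\cup\dots\cup\mathcal I_t$.

*Step 1: the ergodic theorem.* We claim that almost surely, uniformly in $x\in I$ and $t\le T$,
$$\sum\nolimits^tf_i^*(x)=tBf(x)+o(N). \tag{15}$$
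Fix $\eta>0$. By equicontinuity there are finitely many probability densities $u$, each a multiple of a member of $\mathcal U$, with the following property. For every $x\in I$, one of them satisfies $|f'(x)-\int uf'|\le\eta$ for all functions $f'\in\mathcal K\cup\{f\}$. For this $u$, (2) gives $|f_i^*(x)-\mathbb E_i^*u(X_i)|\le\eta+o(1)$.

The martingale $\sum^t\{u(X_i)-\mathbb E_i^*u(X_i)\}$ has increments of order $B$. By Azuma's inequality, its maximal absolute value exceeds $\eta N$ with probability at most $2\exp(-c_\eta N/B)=O(H)$. The gaps contain $o(N)$ indices, so Birkhoff's theorem gives $\sum^tu(X_i)=tB\int uf+o(N)$, uniformly in $t$. Since $\eta$ is arbitrary, (15) follows.

*Step 2: expansion of the variance.* Fix an integer $l$ and put $A_l=\sum_{j>l}\alpha_j$. Within one block, (9) gives the following bounds:

- the squared conditional mean is $O(B^2H^2)$;
- products at lags above $l$ contribute $O(BH(BH+A_l))$;
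- products at lags up to $l$ that cross the end of the block contribute $O(l^2H)$.

Removing the truncation costs $o(H)$ for each retained term. Hence
$$V_t(w_z)=\sum\nolimits^t\Big\{\mathbb E_i^*\varphi_i^2+2\sum_{j=1}^l\mathbb E_i^*[\varphi_i\varphi_{i+j}]\Big\}+O\big(NH(A_l+o(1))\big). \tag{16}$$
Approximate $L^2$ uniformly by Lipschitz functions with a common compact support, and use (2) with $\alpha_g=o(H)$. This gives, uniformly,
$$\mathbb E_i^*\varphi_i^2=h\,(m^2+\varsigma^2)(x)\,f_i^*(x)\int L^2+o(H).$$
Thus $f(x)\mathbb E_i^*\varphi_i^2=f_i^*(x)\mathbb E\varphi_0^2+o(H)$.

*Step 3: stopping.* Fix $\varepsilon_1>0$. Call a pair $(i,j)$ with $1\le j\le l$ *bad* if
$$\big|f(x)\mathbb E_i^*[\varphi_i\varphi_{i+j}]-f_i^*(x)\mathbb E[\varphi_0\varphi_j]\big|>\varepsilon_1h .$$
The left side is always $O(H)$. Let $\Gamma_t(z)$ count the bad pairs with $i$ in the first $t$ bodies. It is nondecreasing in $t$ and $\mathcal F_{t-1}$-measurable. Therefore
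$$\tau(z)=\max\{t\le T:\Gamma_t(z)\le\varepsilon_1N\}$$
is a stopping time. Markov's inequality and (C.2) give the asserted integral bound.

Let $E=|V_t(w_z)-tBhv_h(x)|/(NH)$. For $t\le\tau(z)$, multiply (16) by $f(x)$ and use (15). This gives
$$f(x)E\le C(A_l+l\varepsilon_1)+o(1).$$
Also, (2) and equicontinuity give $\mathbb E_i^*\mathbf 1_{Q_x}(X_i)\le CH(f_i^*(x)+o(1))$. Lemma 1 with $r=2$ and (15) then give $V_t\le CNH(f(x)+o(1))$. Likewise, (9) gives $|v_h(x)|\le C\,\mathbb P(X_0\in Q_x)/H\le Cf(x)+o(1)$.

Thus $E\le Cf(x)+o(1)$, and so $E^2\le C(A_l+l\varepsilon_1)+o(1)$. It remains to choose $l$ large and then $\varepsilon_1$ small. ∎

**Lemma 4.** *Fix $\eta\in(0,1/4)$ and put $\delta=\eta^2/4$. In each cell, let $\mathcal W$ be a nonrandom family of test functions with disjoint supports, and let $v$ be a nonrandom number. Put $\ell'=\log|\mathcal W|$. Suppose that $\ell'/\ell$ and $v/(NH)$ are bounded away from zero and infinity. Then, outside an event of probability $O(H^c)$, for every $t\le T$,*
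$$\max_{w\in\mathcal W}|V_t(w)-v|\le\delta v\quad\Longrightarrow\quad\max_{w\in\mathcal W}M_t(w)\ge(1-2\eta)\sqrt{2v\ell'} .$$

*Proof.* Put $\lambda=(2\ell'/v)^{1/2}$. For $\beta\in\{1,1-\eta,1-2\eta\}$, define
$$Z_t^\beta(w)=\exp\{\beta\lambda M_t(w)-\Phi_t(\beta\lambda,w)\},\qquad W_t^\beta=|\mathcal W|^{-1}\sum_wZ_t^\beta(w).$$
By (11), $\Phi_t(\beta\lambda,w)=\beta^2\ell'V_t(w)/v+o(\ell)$. Each $W^\beta$ is a martingale of mean one. Hence, outside an event of probability $2e^{-\delta\ell'}$,
$$\max_tW_t^1\le e^{\delta\ell'},\qquad\max_tW_t^{1-2\eta}\le e^{\delta\ell'}. \tag{17}$$
From now on $\beta=1-\eta$. Let $\pi_t(w)=Z_t^\beta(w)/\sum_{w'}Z_t^\beta(w')$, and let $\tau'$ be the first $t$ at which $\max_w\pi_t(w)>1/\ell$.

*Step 1: $W^\beta$ stays large until $\tau'$.* Condition on $\mathcal F_{t-1}$, on the event $\{t\le\tau'\}$. Write $\langle\cdot\rangle$ for the average over $w$ with weights $\pi_{t-1}$. Put
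$$u_w=\log\big(Z_t^\beta(w)/Z_{t-1}^\beta(w)\big),\qquad y=W_t^\beta/W_{t-1}^\beta=\langle e^u\rangle .$$
Since $y$ has conditional mean one,
$$\mathbb E[y^{-1}\mid\mathcal F_{t-1}]=1+\mathbb E[(y-1)^2/y\mid\mathcal F_{t-1}].$$
We have $0\le y-1-\langle u\rangle\le\frac12\langle u^2e^{|u|}\rangle$ and $y^{-1}\le e^{|\langle u\rangle|}$. By Jensen's inequality, followed by Chebyshev's inequality for two increasing functions of $|u|$,
$$\frac{(y-1)^2}y\le2\langle u\rangle^2+2\langle|u|^3e^{|u|}\rangle+\tfrac12\langle u^4e^{2|u|}\rangle\langle e^{|u|}\rangle\le2\langle u\rangle^2+3\langle|u|^3e^{4|u|}\rangle .$$
Here $u_w=\beta\lambda d_t(w)+O(\lambda^2BH)$. By Lemma 1, the last term has conditional mean $O(\lambda^3\kappa BH)=o(\lambda^2BH)$.

For the first term, put $\bar w=\langle w\rangle$, so that $\langle d_t(w)\rangle=d_t(\bar w)$. The supports are disjoint, so $|\bar w|\le C/\ell$. Averaging (9) over $w$ gives, for $i\in\mathcal I_t$,
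$$\mathbb E[|\zeta_i(\bar w)|\mid\mathcal F_{t-1}]\le CH,\qquad\mathbb E[\zeta_i(\bar w)^2\mid\mathcal F_{t-1}]\le CH/\ell,$$
$$\mathbb E_i|\zeta_{i+j}(\bar w)|\le C\min(1/\ell,\ H+\alpha_j).$$
Consequently, by dominated convergence in $j$,
$$\mathbb E[d_t(\bar w)^2\mid\mathcal F_{t-1}]\le CBH\Big\{\frac1\ell+BH+\sum_j\min\Big(\frac1\ell,\alpha_j\Big)\Big\}=o(BH).$$
We have shown that $\mathbb E[y^{-1}\mid\mathcal F_{t-1}]\le1+\xi$, for a nonrandom $\xi=o(\lambda^2BH)$. So $(1+\xi)^{-t}/W_{t\wedge\tau'}^\beta$ is a supermartingale, and $T\xi=o(\ell)$. Outside an event of probability $e^{-\delta\ell'+o(\ell)}$,
$$\min_{t\le\tau'\wedge T}W_t^\beta\ge e^{-\delta\ell'}. \tag{18}$$

*Step 2: the weights stay small.* Assume (17) and (18), and let $t$ satisfy the hypothesis of the implication. For $k\le t$ we have $V_k(w)\le(1+\delta)v$ and $Z_k^1(w)\le e^{(1+\delta)\ell'}$. Therefore
$$\log Z_k^\beta(w)=\beta\log Z_k^1(w)+(\beta-\beta^2)\ell'\frac{V_k(w)}v+o(\ell)\le(1+\delta)(1-\eta^2)\ell'+o(\ell).$$
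This is at most $(1-3\delta)\ell'+o(\ell)$. If $\tau'\le t$, then (18) would give some $w$ with $\log Z_{\tau'}^\beta(w)\ge(1-\delta)\ell'-\log\ell$. That is impossible for large $N$, so $\tau'>t$.

*Step 3: conclusion.* Now $W_t^{1-\eta}\ge e^{-2\delta\ell'}W_t^{1-2\eta}$. The same inequality then holds between $Z_t^{1-\eta}(w)$ and $Z_t^{1-2\eta}(w)$ for some $w$. For this $w$ and large $N$,
$$\eta\lambda M_t(w)\ge\{(2\eta-3\eta^2)(1-\delta)-2\delta\}\ell'-o(\ell)\ge\eta(2-4\eta)\ell' .$$
Since $2\ell'/\lambda=\sqrt{2v\ell'}$, the lemma follows. ∎

### 7.3 Proof of Theorem 1

The normalized deviation in (4) equals $S_n(w_{x,h})/\sqrt{2nh\log(1/h)}$. Within a cell, $\log(1/h)=\ell+O(1)$ and $NH/4\le nh\le NH$.

Fix $\eta\in(0,1/4)$, and let $\varepsilon>0$ be a sufficiently small constant multiple of $\eta^3$. In this proof $C$ does not depend on $\eta$ or $\varepsilon$. Take $\tau$ from Lemma 3.

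*Discretization.* By Lemma 2 and (10), choose $\delta\in(0,\varepsilon)$ such that, eventually, $d(z,z')\le2\delta$ implies
$$|M_t(w_z)-M_t(w_{z'})|\le\varepsilon a_N\quad(t\le T),\qquad|v_h(x)-v_{h'}(x')|\le\varepsilon .$$
Split $I$ into congruent boxes with sides between $\delta H^{1/p}/2$ and $\delta H^{1/p}$. Let $h'$ range over a $\delta H$-net of $[H/2,H]$ with at most $1/\delta$ points.

For each $h'$, choose in every box a point $x'$ at which $\mathbb P\{\tau(x',h')<T\}$ does not exceed its average over that box. By Lemma 3,
$$\sum_{x'}\mathbb P\{\tau(x',h')<T\}=O(H^{-c})\qquad\text{for every }c>0. \tag{19}$$
Let class $j$ consist of the points $x'$ with $j\varepsilon\le v_{h'}(x')<(j+1)\varepsilon$, and let $n_j$ be its size. The number of nonempty classes is bounded, uniformly over cells.

If $|h-h'|\le\delta H$, then
$$\mathcal N_h((j-1)\varepsilon)\ge c_\varepsilon n_j,\qquad\mathcal N_h(v)\le C_\varepsilon\max\{n_j:j\varepsilon>v-2\varepsilon\}.$$
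For large $N$, definition (1) therefore gives
$$\Big|\max_j\,(j\varepsilon)_+\log_+n_j-\Lambda(h)^2\ell\Big|\le C\varepsilon\ell. \tag{20}$$
Put $t=\lfloor n/B\rfloor$. By Lemma 2, $\sup_x\pm S_n(w_{x,h})$ is eventually within $2\varepsilon a_N$ of $\max_{x'}\pm M_t(w_{x',h'})$.

*Upper bound.* Apply the conditional form of (13) after $\tau=\tau(x',h')$. It gives
$$\mathbb P\Big\{\max_{k\le T}|M_k-M_{k\wedge\tau}|>\varepsilon a_N\Big\}\le2H^{c\varepsilon^2}\,\mathbb P(\tau<T).$$
By (19), eventually none of these events occurs.

Next apply (12) to the points of class $j$, with $y=\log n_j+\varepsilon\ell$. Use both signs of $\lambda$, and let $|\lambda|(NH/\ell)^{1/2}$ run over a fixed finite grid. The total failure probability is $O(H^\varepsilon)$. By Lemma 3, $V_{t\wedge\tau}\le nh(j\varepsilon)_++C\varepsilon NH$ on this class.

The grid can be chosen, depending on $\varepsilon$, to contain a nearly optimal $\lambda$ for all $n$, $h$ and $j$. Then (11) and (20) give, eventually,
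$$M_{t\wedge\tau}^2\le2(1+\varepsilon)(\log n_j+2\varepsilon\ell)\{nh(j\varepsilon)_++C\varepsilon NH\}\le2nh\ell\,\{\Lambda(h)^2+C\varepsilon\}.$$
Hence, eventually,
$$\sup_{x\in I}|S_n(w_{x,h})|\le\sqrt{2nh\ell}\,\{\Lambda(h)+C\sqrt\varepsilon\}. \tag{21}$$

*Lower bound.* Consider a class with $j\varepsilon\ge\eta$ and $\log n_j\ge\eta\ell$. It contains at least $c_\varepsilon n_j$ points whose functions $w_{x',h'}$ have disjoint supports. Among these, retain the $\lceil n_jH^\varepsilon\rceil$ with the smallest values of $\mathbb P(\tau<T)$, and call the resulting family $\mathcal W$. By (19), the retained probabilities sum to $O(H^{\varepsilon/2})$.

Eventually, therefore, $\tau=T$ throughout $\mathcal W$, and Lemma 3 gives
$$|V_t(w)-nhj\varepsilon|\le C\varepsilon NH\qquad(w\in\mathcal W).$$
Apply Lemma 4 to $\mathcal W$ and to $-\mathcal W$, with $v$ ranging over the positive multiples of $\varepsilon NH$ up to $CNH$. Since $nhj\varepsilon\ge\eta NH/4$ and $\varepsilon/\eta^3$ is small, the multiple nearest to $nhj\varepsilon$ satisfies the variance hypothesis of that lemma. Eventually,
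$$\max_{x'}\pm M_t(w_{x',h'})\ge\big\{2nh\,(j\varepsilon\log n_j-C\eta\ell)_+\big\}^{1/2}.$$

If $\Lambda(h)^2$ exceeds a suitable constant multiple of $\eta$, then the class attaining the maximum in (20) is of the kind just considered. In that case
$$\sup_{x\in I}\pm S_n(w_{x,h})\ge\sqrt{2nh\ell}\,\{\Lambda(h)-C\sqrt\eta\}.$$
Otherwise $\Lambda(h)\le C\sqrt\eta$, and the same inequality follows from (21).

All these bounds hold simultaneously for all $(n,h)$ in the cell. Letting $\eta\downarrow0$ along a sequence proves (4). ∎

### 7.4 Proof of Theorem 2

Put
$$\Delta_n(w)=\sum_{i\le n}\big\{\mathbb E_{i-\nu}(wm)(X_i)-\mathbb E(wm)(X_0)\big\}.$$
By Lemma 2 and Theorem 1, it suffices to find one admissible lag for which, almost surely,
$$\sup_{n\le N,\,z}|\Delta_n(w_z)|=o(a_N). \tag{22}$$
We prove (22) for any regular family. Under (M.2) or (M.3) we also require that $\gamma=1$ and that each $w_z$ be $CH^{-1/p}$-Lipschitz. Then $w_zm$ is a bounded multiple of a member of $\mathcal U$.

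*Under (M.1).* Use the fixed lag $\nu$. Cuny (2015, Theorem 2.10) proves the following. Let $(\xi_i)$ be stationary, adapted and square integrable in a separable Hilbert space. If $\mathbb E[\xi_0\mid\bigcap_i\mathcal G_i]=0$ and $\sum_{k\ge0}(\mathbb E\|\mathcal P_0\xi_k\|^2)^{1/2}<\infty$, then $\|\sum_{i\le n}\xi_i\|=O(\sqrt{n\log\log n})$ almost surely.

Apply this in $L^2(J)$ to $\xi_i=f_\nu\circ\vartheta^i-f$, for which $\mathcal P_0\xi_k=\mathcal P_0f_{\nu+k}$. By the Cauchy–Schwarz inequality and (7),
$$|\Delta_n(w_z)|\le C\sqrt H\,\Big\|\sum_{i\le n}\xi_{i-\nu}\Big\|_{L^2(J)}=O\big(\sqrt{NH\log\log N}\big)=o(a_N).$$

*Under (M.2).* Choose an admissible lag with $\nu\ge H^{-1/2}$, so that $A_\nu=\sum_{j>\nu}\alpha_j\to0$. Peligrad, Utev and Wu (2007) prove that a bounded, centered, stationary sequence $(\xi_i)$ adapted to $(\mathcal G_i)$ satisfies, with an absolute constant $C$,
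$$\mathbb P\Big\{\max_{n\le N}\Big|\sum_{i\le n}\xi_i\Big|>C\mathfrak b\sqrt{Ny}\Big\}\le Ce^{-y},\qquad\mathfrak b=\|\xi_1\|_\infty+\sum_{j\le N}j^{-3/2}\Big\|\mathbb E_0\sum_{i\le j}\xi_i\Big\|_\infty .$$
For a link $w$ of level $r$, take $\xi_i=\mathbb E_i(wm)(X_{i+\nu})-\mathbb E(wm)(X_0)$. By (9) and (2),
$$\|\xi_1\|_\infty\le C2^{-r}H,\qquad\Big\|\mathbb E_0\sum_{i\le j}\xi_i\Big\|_\infty\le C\min(j2^{-r}H,\ A_\nu).$$
Hence $\mathfrak b^2\le C2^{-r}H(H+A_\nu)$. By stationarity the inequality applies to $\Delta_n(w)$. The chaining argument of Lemma 2, with $y=2\ell+(p+2)r$, now gives (22).

*Under (M.3).* Again choose $\nu\ge H^{-1/2}$. The left side of (22) has expectation at most $CN\exp(-H^{-c/2})$, which is $O(H)$ by (7). Markov's inequality shows that it is eventually at most one. ∎

### 7.5 Proofs of Proposition 1 and Corollary 1

These arguments use only (2), (9) and (10), which hold for all small $h$. Take for $g$ an admissible lag.

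(a) Let $k\ge g(h)$. Conditioning on $\mathcal G_k$ and applying the Cauchy–Schwarz inequality gives
$$|\mathbb E_0[\varphi_k\varphi_{k+j}]|\le C\big\{h\,\mathbb P_0(X_k\in Q_x,\ X_{k+j}\in Q_x)\big\}^{1/2}.$$
The unconditional analogue also holds. By Fubini's theorem and (3),
$$\int_I\mathbb P(X_0\in Q_x,\ X_j\in Q_x)\,dx=O(h^{2-\delta})\qquad\text{for every }\delta>0 .$$
Markov's inequality now gives (C.2).

(b) We have $\mathbb E[\varphi_k\varphi_{k+j}\mid\mathcal S_{k-1}]=U(X_k)$ for a Borel function $U$ with $|U|\le C\mathbf 1_{Q_x}$. By (2) and equicontinuity, uniformly in $x$ and in $k\ge g(h)$,
$$\mathbb E_0[\varphi_k\varphi_{k+j}]=f_k(x)\int U+o(h),\qquad\mathbb E[\varphi_0\varphi_j]=f(x)\int U+o(h).$$
The probability in (C.2) is therefore zero for small $h$.

(c) Here $|\mathbb E_0[\varphi_k\varphi_{k+j}]-\mathbb E[\varphi_0\varphi_j]|\le C\phi(k)=o(h)$, with the same conclusion. This proves Proposition 1.

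For Corollary 1, fix $\varepsilon>0$ and choose $l$ so that the lags above $l$ contribute at most $\varepsilon$ to $v_h$ for small $h$. By the estimates in (a), the nonzero lags up to $l$ contribute at most $\varepsilon$ outside a set of $x$ of measure $O(h^{1-\delta})$, for every $\delta>0$. Off that set, $|v_h-\sigma^2|\le3\varepsilon$ for small $h$.

Thus $\mathcal N_h(v)=O(h^{-\delta})$ for $v>\sup_I\sigma^2+3\varepsilon$, whereas $\mathcal N_h(v)\ge c_\varepsilon/h$ for $v\le\sup_I\sigma^2-4\varepsilon$. Since $v_h$ is bounded and $\mathcal N_h\le C/h$, the corollary follows from (1). ∎

### 7.6 Proof of Theorem 3

Write $r_n=r_n(\psi;\cdot,h)$ and $\hat f_n=r_n(1;\cdot,h)$. All bounds below are almost sure and uniform in $x\in I$ and $h\in\mathcal H_n$.

For every multi-index $j\le s$, Theorem 2(i) shows that $D^j(r_n-\mathbb Er_n)$ and $D^j(\hat f_n-\mathbb E\hat f_n)$ are $O(\rho_{n,h}h^{(|s|-|j|)/p})$. It follows that $D^j\hat f_n\to D^jf$. Also $D^j\bar m\to D^jm$. Apply Leibniz's rule to
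$$m_n-\bar m=\frac{(r_n-\mathbb Er_n)-\bar m\,(\hat f_n-\mathbb E\hat f_n)}{\hat f_n}.$$
With $\tilde w_z=(m(\cdot)-m(x))\,w_z$, this gives
$$D^s(m_n-\bar m)=\frac1{nh^{1+|s|/p}f(x)}\sum_{i\le n}\big\{e_iw_z(X_i)+\tilde w_z(X_i)-\mathbb E\tilde w_z(X_0)\big\}+o(\rho_{n,h}).$$

The family $H^{-1/p}\tilde w_z$ is regular with $\gamma=1$, and its members are $CH^{-1/p}$-Lipschitz. Apply Lemma 2 and (22) to it with $\psi\equiv1$. They show that the sum of the terms involving $\tilde w_z$ is $O(H^{1/p}a_N)=o(a_N)$.

It remains to treat the sum with responses $e_i$. Its predictable part is zero, and both expectations in (C.2) vanish. Its local variance tends uniformly to $\varsigma^2f\|L\|_2^2$. On every nondegenerate sub-box of $I$, Theorem 1 therefore applies with limit $\|L\|_2\sup\varsigma\sqrt f$. Partition $I$ into finitely many sub-boxes on which $1/f$ is nearly constant, and let their size tend to zero. ∎
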